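# A Logarithmic Sample-Size Threshold for Global Convergence of Distributed Riemannian Gradient Tracking on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for Riemannian gradient tracking require the agents to start close to consensus. This paper asks when that requirement can be dropped on the Stiefel manifold $\mathrm{St}(n,r)$ with $r\le n-2$, where the consensus flow alone succeeds from almost every start. Suppose the costs are smooth, the sampled gradients are unbiased, bounded and nondegenerate, and the sample sizes $N_k$ increase to infinity. We prove that the algorithm converges from every initial point, on every connected undirected network, for every consensus weight in $(0,1]$ and all sufficiently small constant step sizes, if and only if $\liminf_k N_k/\log k<\infty$.

Necessity rests on a failure of the deterministic method. On one fixed network of six agents, with a single consensus step of unit weight, every step size admits smooth costs with 1-Lipschitz gradients for which exact gradient tracking has an attracting periodic orbit far from consensus. Polynomial and geometric sample sizes are then trapped with positive probability. Under the same oracle assumptions, a linear schedule that is occasionally reset to one converges globally at the rate $\mathcal O(\log^2K/K)$.

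## 1. Introduction

Many learning and estimation tasks over networks, such as principal component analysis, carry an orthogonality constraint. They take the form

$$
\min\ f(X):=\frac1N\sum_{i=1}^Nf_i(X)\quad\text{s.t.}\quad X\in\mathcal M=\mathrm{St}(n,r):=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}
$$

where agent $i$ can sample gradients of $f_i$ and exchange matrices with its neighbors in a connected graph.

Zhao, Wang and Lei [1] solve (1) by gradient tracking with constant step sizes and growing sample sizes. Their theorem is local, since the agents must begin in a small neighborhood of consensus. We study the same iteration from an arbitrary start, as arises when agents are initialized independently. In the local theory a larger sample always improves the bound. Globally, samples that grow too fast can prevent convergence.

### 1.1. Related Works

Riemannian gradient tracking on the Stiefel manifold was introduced by Chen, Garcia, Hong and Shahrampour [2], building on their local analysis of consensus [3]. Deng and Hu [4] extended it to compact submanifolds. Hu and Deng [5] showed that one communication step per iteration suffices in a smaller neighborhood. All of these results assume a start near consensus. Methods that reach agreement through variables off the manifold [6, 7] follow different dynamics and are not considered here.

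Much more is known without costs. Markdahl, Thunberg and Gonçalves proved almost global consensus over all connected undirected graphs on spheres [8] and on some Stiefel manifolds [9]. McRae and Boumal [10] obtained the full range $r\le n-2$, which cannot be enlarged [11]. On directed graphs, Sidorenko and Thunberg [12] recently found attracting rotations. These results suggest that, on undirected graphs, a small enough gradient step should preserve almost global convergence. We show that it does not.

Several ideas in our proofs are borrowed. The escape from saddles uses the two-trajectory argument of Jin et al. [13], and logarithmic thresholds are familiar from simulated annealing [14]. Changing derivatives along a periodic orbit to create a sink goes back to Franks [15] and to Bonatti, Díaz and Pujals [16]. Their theorems allow arbitrary small perturbations of the map, whereas only the local Hessians can be changed here. We replace them by a control argument, one step of which follows Coron's return method [17].

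### 1.2. Contributions

Throughout, $r\le n-2$ and the costs are smooth. The stochastic statements assume an unbiased, bounded and nondegenerate oracle.

(1) For small constant step sizes, the algorithm of [1] reaches the local region almost surely from every initial point, provided the sample sizes satisfy a recurrence condition. One consensus step per iteration is enough (Theorem 1).

(2) Exact gradient tracking is not almost globally convergent. On a fixed symmetric network, with one consensus step of unit weight, every step size admits costs with 1-Lipschitz gradients for which an open set of initial points never reaches consensus. The trap survives sampling whenever $N_k/\log k\to\infty$ (Theorem 2).

(3) Consequently, a nondecreasing unbounded schedule is globally convergent exactly when $\liminf N_k/\log k<\infty$. A nonmonotone schedule combines global convergence with the rate $\mathcal O(\log^2K/K)$ (Corollary 1).

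Section 2 collects preliminaries and Section 3 states the algorithm. Section 4 contains the results, and Section 5 concludes.

**Notations.** Norms are Frobenius norms, except for gains and linear maps, which carry the operator norm. Bold letters stack the agents' variables. For a stack $\mathbf V$, $\bar V$ is its mean and $\Pi\mathbf V=(V_i-\bar V)_i$. The matrix $W$ acts on the agent index, and a star denotes an adjoint.

## 2. Preliminaries

### 2.1. Riemannian Geometry

The tangent projection and the polar retraction are

$$
P_XV=V-\tfrac12X(X^\top V+V^\top X),\qquad \mathcal R_X(v)=(X+v)(I+v^\top v)^{-1/2}.
$$

Both act on stacks agent by agent. For tangent $v$, the singular values of $X+v$ are at least one. Hence $\mathcal R_X(v)$ is the projection of $X+v$ onto the convex unit ball of the spectral norm, and for $X'\in\mathcal M$,

$$
\|\mathcal R_X(v)-X'\|\le\|X+v-X'\|,\qquad \langle v,\mathcal R_X(v)-X\rangle\ge\|\mathcal R_X(v)-X\|^2.\tag{2}
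$$

### 2.2. Average and Optimality Condition

Let $\hat X$ be a nearest point of $\mathcal M$ to $\bar X$, and let $\Delta=\|\mathbf X-\hat{\mathbf X}\|$ be the consensus error. If $\Delta^2\le N/2$, then $\|\hat X-\bar X\|\le2\sqrt r\Delta^2/N$ [3, Lemma 1]. We measure convergence by

$$
\mathcal E_K=\frac1K\sum_{k<K}\mathbb E\big[\|\operatorname{grad}f(\hat X_k)\|^2+\Delta_k^2\big].
$$

## 3. Distributed Riemannian Stochastic Gradient Tracking Method

### 3.1. Problem Setting

**Assumption 1.** $W$ is symmetric, nonnegative and doubly stochastic, with positive diagonal and connected graph. Its second singular value is $\sigma_2<1$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le L$ on $\mathcal M$.

**Assumption 3.** Samples are drawn independently given the past. They satisfy $G_i(X,\xi)\in T_X\mathcal M$, $\mathbb E\,G_i(X,\xi)=\operatorname{grad}f_i(X)$ and $\|G_i(X,\xi)\|\le A$.

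**Assumption 4.** There are $a_0,p_0>0$ such that, for all $i$ and $X$, the law of $G_i(X,\xi)-\operatorname{grad}f_i(X)$ is at least $p_0$ times the uniform law on the tangent ball of radius $a_0$.

Assumptions 1–3 are those of [1]. Some condition like Assumption 4 is needed for convergence from every point, since a noiseless run can start at a saddle. Adding uniform tangent noise to each sample enforces it.

### 3.2. Algorithm

Fix $\alpha\in(0,1]$ and $\beta>0$. Let $F_{i,k}$ be the average of $N_k$ samples at $X_{i,k}$. Starting from $\mathbf Y_0=\mathbf F_0$, the algorithm of [1] is

$$
\mathbf X_{k+1}=\mathcal R_{\mathbf X_k}\big(P_{\mathbf X_k}(\alpha W\mathbf X_k-\beta\mathbf Y_k)\big),\qquad \mathbf Y_{k+1}=W\mathbf Y_k+\mathbf F_{k+1}-\mathbf F_k.
$$

Using $t$ consensus steps replaces $W$ by $W^t$, which again satisfies Assumption 1. Write $g(\mathbf X)=(\operatorname{grad}f_i(X_i))_i$. The choice $\mathbf F_k=g(\mathbf X_k)$ gives the exact method of [2].

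With $\mathbf Z_k=\mathbf Y_k-\mathbf F_k$, the iteration becomes

$$
\mathbf X_{k+1}=\mathcal R_{\mathbf X_k}\big(P_{\mathbf X_k}(\alpha W\mathbf X_k-\beta\mathbf Z_k-\beta\mathbf F_k)\big),\qquad \mathbf Z_{k+1}=W\mathbf Z_k+(W-I)\mathbf F_k,\tag{3}
$$

with $\mathbf Z_0=0$. We call $(\mathbf X_k,\mathbf Z_k)$ the state and $\varepsilon_k=\mathbf F_k-g(\mathbf X_k)$ the error. Always $\bar Z_k=0$ and $\|\mathbf Z_k\|\le2\sqrt NA/(1-\sigma_2)$. Let $\mathcal F_k$ be the history before the samples of iteration $k$.

## 4. Main Results

### 4.1. Technical Lemmas

In this subsection, the constants $c,C>0$ and the meaning of "small $\beta$" depend only on $W,\alpha,n,r,L,A,a_0,p_0$. Put

$$
h(\mathbf X)=\tfrac12\langle\mathbf X,(I-W)\mathbf X\rangle,\qquad \Phi(\mathbf X)=\mathcal R_{\mathbf X}(-\alpha\operatorname{grad}h(\mathbf X)),
$$

and let $H$ be the Riemannian Hessian of $h$.

**Lemma 1.** Let Assumption 1 hold.

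(i) $h(\Phi(\mathbf X))\le h(\mathbf X)-\frac12(1+\lambda_{\min}(W))\|\Phi(\mathbf X)-\mathbf X\|^2$.

(ii) If $r\le n-2$, then $H$ has a negative eigenvalue at every critical point of $h$ outside consensus.

*Proof.* Write $(W\mathbf X)_i=v_i/\alpha+X_iS_i$, where $v_i$ is tangent and $S_i\preceq I$ is symmetric.

(i) Let $\mathbf U=\Phi(\mathbf X)-\mathbf X$. Then $\langle X_iS_i,U_i\rangle=-\frac12\langle S_i,U_i^\top U_i\rangle\ge-\frac12\|U_i\|^2$. The decrease of $h$ equals $\langle W\mathbf X,\mathbf U\rangle+\frac12\langle\mathbf U,W\mathbf U\rangle$, so (2) gives the claim.

(ii) We repeat the argument of [10] with weights. Let $\Gamma$ be a standard Gaussian $n\times r$ matrix, $V_i=\Gamma-X_i\Gamma^\top X_i$ and $t_{ij}=\operatorname{tr}X_i^\top X_j\le r$. Then $\mathbb E\,V_i^\top V_j=(n-2)I+t_{ij}X_i^\top X_j$, and

$$
\mathbb E\langle\mathbf V,H\mathbf V\rangle=\mathbb E\Big[\sum_i\langle V_iS_i,V_i\rangle-\langle\mathbf V,W\mathbf V\rangle\Big]=-\sum_{i,j}W_{ij}(r-t_{ij})(n-2-t_{ij})<0.\qquad\square
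$$

The next lemma adapts the local analysis of [1, 5]. It is proved in Appendix A.

**Lemma 2.** Under Assumptions 1–3 there is $\Delta_*>0$, independent of $\beta$, such that the region $\Delta\le\Delta_*$ is invariant for small $\beta$. If $\tau$ is its entrance time, then

$$
\mathcal E_K\le\frac CK\Big(\frac1\beta+\mathbb E\min\{\tau,K\}+\sum_{k<K}\frac1{N_k}\Big).\tag{4}
$$

**Lemma 3.** Let Assumptions 1–4 hold and $r\le n-2$. For small $\beta$ there are $T\le C\log^2(1/\beta)$ and $c_\beta>0$ such that, for all $k$,

$$
\mathbb P(\tau\le k+T\mid\mathcal F_k)\ge c_\beta\exp\Big(-C\beta T^2\max_{k\le j<k+T}N_j\Big).
$$

*Proof.* We first find errors of norm at most $\beta$ that lead to $\Delta<\Delta_*/2$.

Let $\mathbf X^*$ be a critical point of $h$ outside consensus, and let $u$ be a unit eigenvector of $I-\alpha H$ with eigenvalue $\rho>1$. Start two runs from the same state, within distance $\varrho$ of $\mathbf X^*$. The first has no errors. The second has the error $\beta P_{\mathbf X}u$ in its first step and none afterwards. While both stay within $2\varrho$ of $\mathbf X^*$, the difference $e_j$ of their pairs $(\mathbf X_j,\beta\mathbf Z_j)$ satisfies

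$$
e_{j+1}=\begin{pmatrix}(I-\alpha H)P&-P\\0&W\end{pmatrix}e_j+\mathcal O((\varrho+\beta)\|e_j\|),\qquad \beta^{-2}e_1=(-u,(W-I)u)+\mathcal O(\varrho+\beta).
$$

The left eigenvector $(u,-(\rho-W)^{-1}\Pi u)$ pairs with the leading term of $\beta^{-2}e_1$ to give $-(\rho-1)\langle u,(\rho-W)^{-1}u\rangle\ne0$. For small $\varrho$ and $\beta$, the difference therefore enters an invariant cone around the expanding subspace after boundedly many steps. It then satisfies $\|e_j\|\ge c\beta^2(1+c)^j$. So one run moves by at least $\varrho$ within $T_0=C\log(1/\beta)$ steps.

Finitely many such $\varrho$-balls cover the critical points with $\Delta\ge\Delta_*/2$. At all remaining points with $\Delta\ge\Delta_*/2$, a single step moves by at least $c$. Lemma 1 gives

$$
h(\mathbf X_{j+1})\le h(\mathbf X_j)-c\|\mathbf X_{j+1}-\mathbf X_j\|^2+C\beta.
$$

By Cauchy–Schwarz, each move lowers $h$ by at least $c/T_0-C\beta T_0\ge c/(2T_0)$. Thus $\Delta<\Delta_*/2$ is reached within $T=\lceil CT_0^2\rceil$ steps.

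The update is Lipschitz in the state and the error. The actual run therefore reaches $\Delta\le\Delta_*$ if each local error is within $\eta=e^{-CT}$ of the planned one, projected onto the current tangent space.

Consider such a target $v$, with $\|v\|\le\beta$, and a sample size $b$. Put $\pi_0=p_0(\eta/2a_0)^{\dim\mathcal M}$.

- If $b<8A^2/\eta^2$, all sample errors lie within $\eta/2$ of $v$ with probability at least $\pi_0^b$. This is bounded below in terms of $\beta$.
- Otherwise let $m=\lceil2\beta b/a_0\rceil$. With probability at least $\pi_0^m$, the first $m$ sample errors lie within $\eta/2$ of $bv/m$. By Chebyshev's inequality, the others contribute at most $\eta/2$ to the average with probability at least $1/2$.

Since $\log(1/\pi_0)\le CT$, multiplying over agents and steps proves the lemma. $\square$

### 4.2. Preliminary Results

We now prepare the counterexample. Its agents will drift along a family of saddles of $h$ on which an expanding direction can be turned into a contracting one.

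In this subsection $r=1$, $n\ge3$, $\alpha=1$, and $\beta\in(0,1/8]$ is fixed. Constants may depend on $\beta$. We write the state as $(x,z)$ and take

$$
W=\frac18\begin{pmatrix}2&3&3&0&0&0\\3&2&0&1&1&1\\3&0&2&1&1&1\\0&1&1&2&2&2\\0&1&1&2&2&2\\0&1&1&2&2&2\end{pmatrix}.\tag{5}
$$

Agents 4, 5 and 6 will share one cost. We work on the invariant set where their states coincide and treat them as a single agent 4. Means and inner products then have weights $(1,1,1,3)$. The reduced matrix $W$ has the simple eigenvalues $1$, $1/4$ and $(1\pm\sqrt{13})/8$. Let $d$ be the dimension of the reduced state space.

Let $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. Vectors in the plane of this circle are called *planar*, and vectors orthogonal to it *transverse*. Consider

$$
x(\chi,\vartheta)=\big(e(\chi),\,e(\chi+\vartheta),\,e(\chi-\vartheta),\,-e(\chi)\big),\qquad s=\cos\vartheta,\quad 0<\vartheta<\pi/2.
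$$

Here $Wx=Dx$ with $D=\frac18\operatorname{diag}(2+6s,2,2,6-2s)$. So $x$ is critical for $h$, and $H=P(D-W)P$. Let $x_i^\perp$ be $x_i$ turned by $\pi/2$ in the plane.

Suppose the costs have zero gradients and Hessians $Q=(Q_i)$ at $x$. We call $Q$ a *gain*. The Jacobian of the exact iteration at $(x,0)$ is

$$
J(Q)(\delta x,\delta z)=\big((I-H-\beta Q)\delta x-\beta P\delta z,\ W\delta z+(W-I)Q\delta x\big).
$$

Put $J=J(0)$. On covectors $\ell=(\lambda,\zeta)$, with $\lambda$ tangent and $\bar\zeta=0$, the adjoint is

$$
J(Q)^*\ell=\big((I-H)\lambda+Q\iota(\ell),\ W\zeta-\beta\Pi\lambda\big),\qquad \iota(\ell):=P(W-I)\zeta-\beta\lambda.\tag{6}
$$

If $\iota_i\ne0$, any tangent vector $u_i$ equals $Q_i\iota_i$ for a symmetric $Q_i$ of norm $\|u_i\|/\|\iota_i\|$, namely a scaled reflection. A gain is *admissible* if all $\|Q_i\|<\kappa$, where $\kappa\le1/2$ is an absolute constant specified after Lemma 6.

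The following facts are verified in Appendix B.

**Lemma 4.** Let $0<s<1$.

(i) The planar field $(0,x_2^\perp,-x_3^\perp,0)$ lies in $\ker H$. On the complementary planar fields $(a_1x_1^\perp,yx_2^\perp,yx_3^\perp,a_4x_1^\perp)$,

$$
H(a_1,a_4,y)=\tfrac s8\,(6a_1-6y,\,-2a_4-2y,\,-3a_1-3a_4).\tag{7}
$$

The eigenvalues of (7) are $0$ and $s(1\pm\sqrt{10})/4$. The transverse eigenvalues of $H$ are $0$ and $(s\pm\sqrt{4s^2+6})/4$. Every eigenvector with a nonzero eigenvalue has four nonzero components. The mean is injective on the planar kernel.

(ii) If $J^mv$ has $\delta x=0$ for all $0\le m<d$, then $v=0$.

(iii) The covectors with $\iota(J^{*m}\ell)=0$ for all $m\ge0$ form the space

$$
\mathcal N=\{(\lambda,-4\beta\lambda/3):\lambda=(0,b,-b,0),\ b\text{ transverse}\}.
$$

(iv) For any gain $Q$ and agents $i,j$, there are $m\le2$ and a tangent field $u$ supported on agent $j$ such that $\iota_i(J(Q)^{*m}(u,0))\ne0$.

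Three eigenvalues of $J$ will matter:

$$
\rho_\top=1+\frac{\sqrt{4s^2+6}-s}4,\qquad \rho_+=1+\frac{(\sqrt{10}-1)s}4,\qquad \rho_-=1-\frac s{s_*},
$$

where $s_*=4/(1+\sqrt{10})<1$. The eigenvalue $\rho_\top$ is semisimple and strictly dominant. Its eigenvectors are $(u\otimes b,0)$, with $u>0$ a Perron vector and $b$ transverse. The other two are planar. Observe that $\rho_\top$ meets $\rho_+$ at $s=1$, $\rho_+$ meets $\rho_-$ at $s=0$, and $\rho_-$ vanishes at $s_*$.

Call $\ell$ *steerable* if $\iota(\ell)\ne0$ and some admissible $Q$ has both of the following properties:

- $J(Q)^*\ell=\rho\ell$ for a real $\rho\ne0$;
- every nonzero vector in $\ker J(Q)$ has all four $\delta x_i\neq0$.

The second property holds if $J(Q)$ is invertible. By Lemma 4(i), it also holds for $Q=0$.

**Lemma 5.** The eigenvectors of $J^*$ for $\rho_\top$, for $\rho_+$, and (when $s<s_*$) for $\rho_-$ are steerable and can be chosen continuous in $s$. Moreover, there are $0<s_0<1/2$ and $s_*<s_1<1$ such that paths of steerable covectors join

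(a) each $\rho_\top$-eigenvector to a $\rho_+$-eigenvector at $s=s_1$;

(b) that $\rho_+$-eigenvector to a $\rho_-$-eigenvector at $s=s_0$.

*Proof.* Set $\ell(\lambda,\rho)=(\lambda,-\beta(\rho-W)^{-1}\Pi\lambda)$. By (6),

$$
\iota=-\beta P\big[\bar\lambda+(\rho-1)(\rho-W)^{-1}\Pi\lambda\big],\qquad J(Q)^*\ell=\rho\ell\iff Q\iota=(\rho-1+H)\lambda.\tag{8}
$$

Taking eigenvectors $\lambda$ of $H$ gives the three branches. Any pole at an eigenvalue of $W$ is removed by a scalar factor. On these branches $\iota\ne0$, by Lemma 4(iii).

(a) As $s\to1$, the planar eigenvector tends to $u\otimes x_1^\perp$. Rotate $\lambda$ from the transverse eigenvector to the planar one, while interpolating $\rho$ between $\rho_\top$ and $\rho_+$. The residual $(\rho-1+H)\lambda$ tends to zero uniformly. Meanwhile $\|\iota_i\|\to\beta(\rho-1)((\rho-W)^{-1}u)_i>0$ for every $i$. So (8) is solvable with $Q\to0$.

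(b) Take $\lambda=(a_1,a_4,y)$ as in (7) and $\rho=1-s\mu$, subject to

$$
8\mu y+3(a_1+a_4)=0,\qquad a_1+3a_4>0.
$$

This set is parametrized by $(\mu,y,a_1+3a_4)\in\mathbb R^2\times(0,\infty)$, so it is connected. It contains both eigenvectors of (7) up to sign, since $a_1a_4>0$ for each. Fix a path between them.

Along the path the residual vanishes at agents 2 and 3 and is $\mathcal O(s)$ at agents 1 and 4. At the latter two, $\iota_i=-\beta(a_1+3a_4)x_1^\perp/6+\mathcal O(s)$. So (8) is solvable with $Q=\mathcal O(s)$.

In both cases $J(Q)$ is invertible, because $J$ is invertible at $s=0$ and at $s=1$. $\square$

Fix a smooth $2\pi$-periodic function $\vartheta(\chi)$ with $|\vartheta'|<1$. We require $s=s_0$ on an arc around $\chi=0$, $s=s_1$ on another arc, and monotonicity in between. Write $x(\chi)$ and $J(\chi,Q)$ for the resulting loop and matrices. An increase of $\chi$ by $2\pi$ is a *turn*.

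**Lemma 6.** Fix an integer $q\ge1$. For large $p$ coprime to $q$, put $\omega=2\pi q/p$ and $\chi_k=k\omega$. There are smooth costs, with $C^2$ norm $\mathcal O(\omega)$ and $C^3$ norm $\mathcal O(1)$, for which the exact iteration has a planar $p$-periodic orbit

$$
x_k=x(\chi_k)+\mathcal O(\omega),\qquad z_k=\mathcal O(\omega).
$$

For each $i$, the $p$ points $x_{i,k}$ are at least $c\omega$ apart. The constants depend on $q$.

The proof is in Appendix C.

Given admissible gains $Q_k$, add to $f_i$ the functions

$$
\tfrac12\langle Q_{i,k}(x-x_{i,k}),x-x_{i,k}\rangle\,\psi(\|x-x_{i,k}\|/\omega^2),\tag{9}
$$

where $\psi$ is a fixed smooth cutoff equal to one near $0$ and to zero beyond $1$. Their supports are disjoint. Choose $\kappa$ so that their Hessians have norm at most $1/2$. The orbit is unchanged, and its Jacobian at time $k$ becomes

$$
J_k(Q_k)=J(\chi_k,Q_k)+\mathcal O(\omega),
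$$

which is affine in $Q_k$. Thus the gains can be chosen freely at each time. We use them to control the *pullback* $\ell_k=J_k(Q_k)^*\ell_{k+1}$.

**Lemma 7.** Let $\ell$ be steerable at $x(\chi)$. There is $\epsilon>0$ such that the following holds for small $\omega$. If $\chi_k$ is within $\epsilon$ of $\chi$, and $\ell',\ell''$ are within $\epsilon$ of $\ell$, then admissible gains pull $\ell_k=\ell'$ back to a nonzero multiple of $\ell''$ in $3d$ steps.

*Proof.* Let $Q,\rho$ be as in the definition, and choose $j$ with $\iota_j(\ell)\ne0$. First consider the frozen recursion with gains $Q+Q'_m$:

$$
\ell^{m+1}=J(Q)^*\ell^m+(u^m,0),\qquad u^m=Q'_m\iota(\ell^m),\qquad \ell^0=\ell.
$$

Any sufficiently small inputs at agent $j$ are realized by admissible gains, and they keep $\iota_j(\ell^m)\ne0$.

By Lemma 4(iv), each $\iota_i(\ell^m)$ with $d\le m<2d$ is a nonconstant affine function of these inputs. Choose small inputs for which none of them vanishes. The deviation from $\rho^m\ell$ lies in the subspace controllable from agent $j$. So $d$ further small inputs give $\ell^{3d}=\rho^{3d}\ell$.

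At this trajectory, the derivative of $\ell^{3d}$ with respect to the gains is onto. Indeed, $u_j^m$ can be varied freely at all times, and all of $u^m$ can be varied for $d\le m<2d$. Suppose $v$ is orthogonal to the resulting variations. Then $J(Q)^dv=0$ by Lemma 4(ii), which is unaffected by $Q$. Also, $J(Q)^mv$ has $\delta x_j=0$ for all $m$. If $v\ne0$, its last nonzero iterate is a kernel vector with $\delta x_j=0$, contrary to steerability.

The implicit function theorem now gives the claim for nearby endpoints and matrices. $\square$

**Lemma 8.** For small $\omega$, any covector at any time can be pulled back exactly to zero by admissible gains within four turns.

*Proof.* We stop if the covector vanishes earlier than planned.

*Step 1: leaving $\mathcal N$.* We claim that for some $\eta>0$, zero gains give $\operatorname{dist}(\ell_k,\mathcal N)\ge\eta\|\ell_k\|$ within a quarter turn. Suppose not.

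For unit vectors $e$ planar and $b$ transverse, put $\Omega=be^\top-eb^\top$ and $v_k=(\Omega x_k,\Omega z_k)$. The update (3) commutes with simultaneous rotations of $\mathbf X$, $\mathbf Z$ and $\mathbf F$. Hence $v_{k+1}-J_k(0)v_k$ is the linearized response to the tangent input $\Omega g(x_k)-Dg(x_k)\Omega x_k=\mathcal O(\omega)$. Since $\iota$ vanishes on $\mathcal N$,

$$
|\langle\ell_{k+1},v_{k+1}\rangle-\langle\ell_k,v_k\rangle|\le C\omega\big(\|\iota(\ell_{k+1})\|+\omega\|\ell_{k+1}\|\big)\le C\omega(\eta+\omega)\|\ell_{k+1}\|.
$$

As a bilinear form in $(e,b)$, the pairing $\langle\ell_k,v_k\rangle$ has the matrix

$$
M_k=(x_{2,k}-x_{3,k})b_k^\top+\mathcal O(\eta+\omega)\|\ell_k\|,\qquad \|b_k\|\asymp\|\ell_k\|.
$$

By Gronwall's inequality, $M_k$ changes by a relative amount $\mathcal O(\eta+\omega)$ over a quarter turn. But $x_2-x_3=2\sin\vartheta\,x_1^\perp$ rotates by a right angle. This is a contradiction for small $\eta$ and $\omega$.

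*Step 2: reaching the dominant eigenspace.* Freeze $\chi$ and let $\ell\notin\mathcal N$. By Lemma 4(iii), some $\iota_j$ becomes nonzero after finitely many zero-gain steps. At that step we may add a small transverse input at agent $j$, or add none. Since the Perron vector is positive, one of these choices gives a nonzero $\rho_\top$-component. Further zero-gain steps bring the direction arbitrarily close to that eigenspace.

The pairs $(\chi,\ell/\|\ell\|)$ produced by Step 1 lie in a compact set. Hence any prescribed accuracy is reached in boundedly many steps, also for the true Jacobians.

*Step 3: transport.* Fix $s'$ slightly below $s_*$, as specified in Step 4. As $\chi$ decreases, follow this route:

1. the $\rho_\top$-branch, up to the arc $s=s_1$;
2. the path of Lemma 5(a), along that arc;
3. the $\rho_+$-branch, down to $s=s_0$;
4. the path of Lemma 5(b), along that arc;
5. the $\rho_-$-branch, up to $s=s'$.

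The route takes at most two turns. After normalization, all such routes form a compact family of continuous paths of steerable covectors. Lemma 7 therefore holds along them with a uniform $\epsilon$. For small $\omega$, we can steer exactly onto the route every $3d$ steps.

*Step 4: annihilation.* At $s=s_*$, zero is an algebraically simple eigenvalue of $J$. Its left eigenvector has $\iota\ne0$, and its right eigenvector has all $\delta x_i\ne0$. Choose a gain $Q^1$ with $\langle\iota,Q^1\delta x\rangle\ne0$. Then $\det J(tQ^1)$ has a simple zero at $t=0$.

For $s'$ close to $s_*$, the determinant has a simple zero at a small $t'$, with left kernel vector $\ell^\circ$. Choose $s'$ so close that $\rho_-(s')$ is the eigenvalue of strictly smallest modulus and $\ell^\circ$ has a nonzero $\rho_-$-component. Then $(J^*)^{-m}\ell^\circ$ converges in direction to the endpoint of the route. Fix $m$ so that it is within $\epsilon/2$ of that endpoint.

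Near the end of the route, the true Jacobian $J_k(tQ^1)$ is also singular for some $t$ close to $t'$. Take its left kernel vector and undo $m$ zero-gain pullback steps, which are invertible there. The resulting direction is within $\epsilon$ of the endpoint. Lemma 7 reaches it exactly, and $m+1$ more steps give zero. $\square$

### 4.3. Main Results

**Theorem 1.** Let Assumptions 1–4 hold, $r\le n-2$ and $\alpha\in(0,1]$. Suppose there is $\theta>0$ such that

$$
\sum_k\exp\Big(-\theta\max_{k\le j<k+T}N_j\Big)=\infty\quad\text{for every }T.\tag{10}
$$

Then there is $\beta_0>0$, depending only on $\theta,W,\alpha,n,r,L,A,a_0,p_0$, such that for every $0<\beta\le\beta_0$ and every $\mathbf X_0$, the time $\tau$ is finite almost surely and (4) holds. In particular, $\mathcal E_K\to0$ if $K^{-1}\sum_{k<K}N_k^{-1}\to0$.

*Proof.* Choose $\beta_0$ so that $C\beta T^2\le\theta$ in Lemma 3. Apply the lemma on consecutive blocks of length $T$, using the best of the $T$ possible offsets. This gives

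$$
\mathbb P(\tau>K)\le\exp\Big(-\frac{c_\beta}T\sum_{k\le K-T}\exp\big(-\theta\max_{k\le j<k+T}N_j\big)\Big).\tag{11}
$$

The right-hand side tends to zero by (10). Hence $\mathbb E\min\{\tau,K\}=o(K)$, and Lemma 2 applies. $\square$

**Theorem 2.** Let $1\le r\le n-2$, $\alpha=1$, and let $W$ be the matrix (5). For every $\beta>0$ there are $C^\infty$ costs satisfying Assumption 2 with $L=1$, and a nonempty open set $\mathcal U\subset\mathcal M^6$, with the following properties.

(i) With exact gradients, every run from $\mathbf X_0\in\mathcal U$ converges to an exponentially stable periodic orbit on which $\|X_1-X_4\|>1$.

(ii) If Assumptions 3 and 4 hold and $N_k/\log k\to\infty$, then for every $\mathbf X_0\in\mathcal U$,

$$
\mathbb P\big(\liminf_k\|X_{1,k}-X_{4,k}\|\ge1\big)>0.
$$

*Proof.* The exact iterates $\mathbf X_k$ depend only on the products $\beta f_i$. By scaling the costs down, we may assume $\beta\le1/8$. In Steps 1–4 we take $r=1$.

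*Step 1: blocks with zero derivative.* Choose gains backward in time. If the adjoint $M^*$ of the Jacobian product built so far is nonzero, take a nonzero covector in its range and annihilate it by Lemma 8. This lowers the rank of the product. So any prescribed block of $T_2=d\lfloor8\pi/\omega\rfloor$ steps admits gains whose Jacobian product is zero.

Let $\Lambda\ge2$ be a Lipschitz constant of the update. For small $\omega$, it can be chosen independently of $q$ and $\omega$. The second derivatives of the update are $\mathcal O(\omega^{-2})$. A block therefore maps a deviation $e$ from the orbit to one of norm at most $\Lambda^{3T_2}\|e\|^2$.

*Step 2: the basin.* Along the loop, every eigenvalue of $J$ is either at least $1$ or of modulus less than some fixed $\rho_0<1$. Choose $m$ with $\Lambda\rho_0^{(2^m-1)/2}\le1/2$.

Let each period consist of $T_1=p-mT_2$ steps with zero gain, followed by $m$ blocks. Since $T_1/T_2\ge(q-4dm)/(4d)$, we can fix $q$, independently of $\omega$, so that $\Lambda^{3T_2}\le\rho_0^{-T_1/2}$.

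Suppose $\|e\|\le\rho_0^{T_1}$ at time $T_1$. One period later, the deviation is at most

$$
\Lambda^{T_1}\big(\Lambda^{3T_2}\|e\|\big)^{2^m-1}\|e\|\le\big(\Lambda\rho_0^{(2^m-1)/2}\big)^{T_1}\|e\|\le\tfrac12\|e\|.
$$

So this ball lies in the basin of the orbit.

*Step 3: the prescribed initialization.* We need a point of the basin with $z=0$. First omit the bumps (9).

Split the state space into the invariant subspaces $E^s(\chi)$ and $E^{cu}(\chi)$ of $J$, for moduli below and above $\rho_0$. In smooth coordinates and norms adapted to this splitting, deviations of size $\mathcal O(\omega)$ obey a block-diagonal linear recursion, plus a remainder with Lipschitz constant $\mathcal O(\omega)$.

Solve the first block forward and the second backward from infinity. This is a contraction in the norm $\sup_k\rho_0^{-k}\|e_k\|$. For each $e^s\in E^s(0)$ of size $\mathcal O(\omega)$, it gives a trajectory with

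$$
\|e_k\|\le C\omega\rho_0^k.
$$

Its initial deviation is $e^s$ plus an $\mathcal O(\omega)$-Lipschitz function of $e^s$ that vanishes at zero.

Since $E^{cu}\subset\{\delta z=0\}$, the space $E^s$ projects onto the $\delta z$ coordinates. We can therefore choose $e^s$ so that this trajectory starts with $z=0$. Up to $\mathcal O(\omega^2)$, take it to be a planar vector plus $\omega$ times a transverse eigenvector for the eigenvalue $1-(s_0+\sqrt{4s_0^2+6})/4\in(0,1)$.

This trajectory meets no bump before time $T_1$. For any bounded number of steps, the transverse term keeps every agent at a distance of order $\omega$ from the plane, by Lemma 4(i). Afterwards the deviation is smaller than half the spacing of the orbit points, and the current orbit point has zero gain. The trajectory thus remains valid when the bumps are restored. At time $T_1$ it lies in the ball of Step 2.

*Step 4: separating agents 4, 5 and 6.* The matrix (5) annihilates zero-sum variations of these agents. On such variations the Jacobian is, up to $\mathcal O(\omega)$,

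$$
(\delta x,\delta z)\mapsto\Big(\tfrac{1+s}4\delta x-\beta Q_4\delta x-\beta P\delta z,\ -Q_4\delta x\Big).
$$

This contracts $\|\delta x\|+\|\delta z\|/4$ by a factor of at most $3/4$. Hence the orbit is exponentially stable in the full state space. Its basin is open and meets $\{z=0\}$, which proves (i) for $r=1$.

*Step 5: general $r$.* Fix an orthonormal $(r-1)$-frame $E$. Carry out the construction on the sphere $\{[x,E]:x\perp E,\ \|x\|=1\}$, whose ambient dimension is $n-r+1\ge3$. Extend each cost through the projection of the first column $X^{(1)}$ onto $E^\perp$, and add

$$
\tfrac{\kappa'}2\big(\|E^\top X^{(1)}\|^2+\|X^{(2:r)}-E\|^2\big).
$$

The states $X_i=[x_i,E]$, $Z_i=[z_i,0]$ with $x_i,z_i\perp E$ form an invariant set. It remains to prove stability in the complementary directions $\delta X_i=[Ea_i,B_i]$.

At the critical configuration, the Hessian form on these directions is

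$$
\langle a,(D-W)a\rangle+\langle B,(I-W)B\rangle,\qquad a_i=-B_i^\top x_i.
$$

It splits into three kinds of terms.

- On zero-sum variations of agents 4, 5 and 6, it is positive definite.
- On the nonplanar part of $B$, it is nonnegative and vanishes only on constant fields.
- For the planar part $b$ of one column of $B$, put $v=(b_1-b_4)/2$, $v'=(b_2-b_3)/2$ and $w=(b_1+b_4-b_2-b_3)/2$. Expanding gives

$$
\tfrac32\Big[\|v\|^2+\|v'\|^2+\|w\|^2+2\langle v,x_1\rangle\big(\cos\vartheta\,\langle w,x_1\rangle-\sin\vartheta\,\langle v',x_1^\perp\rangle\big)\Big]\ge0.
$$

The kernel of the last form consists of the fields $b_i=b_0+cx_i$. The corresponding $\delta X$ has mean zero only if $b_0+c\bar x=0$ and $\langle\bar x,b_0\rangle+c=0$. Since $\|\bar x\|<1$, this forces $b_0=0$ and $c=0$.

Thus on the complementary directions $0\preceq H\prec2I$, and the mean is injective on $\ker H$. For $\kappa'=0$, the only eigenvalue of the frozen Jacobian outside the open unit disc is the semisimple eigenvalue $1$. By (8), its first-order perturbation is the negative definite form $-6\beta\kappa'\|\bar\lambda\|^2$ on $\ker H$.

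Fix a small $\kappa'>0$ before choosing $\omega$. The frozen matrices are then Schur stable for all $\chi$, so they have quadratic Lyapunov functions depending smoothly on $\chi$. These decrease along the true Jacobians for small $\omega$. This proves (i).

*Step 6: sampling.* By exponential stability, there is $\eta>0$ such that a run from $\mathbf X_0\in\mathcal U$ eventually satisfies $\|X_1-X_4\|\ge1$ whenever all $\|\varepsilon_k\|\le\eta$.

Given the past, the event $\|\varepsilon_k\|\le\eta$ has probability at least a positive number depending only on $k$, by Assumption 4. By Hoeffding's inequality, its probability is also at least $1-Ce^{-c\eta^2N_k}$. The last terms are summable when $N_k/\log k\to\infty$. So all these events occur together with positive probability. $\square$

Call a schedule $(N_k)$ *globally convergent* on $\mathrm{St}(n,r)$ if it has the following property. For every $W$ satisfying Assumption 1, every $\alpha\in(0,1]$ and all $L,A,a_0,p_0$, there is $\beta_0>0$ such that $\mathcal E_K\to0$ for all $0<\beta\le\beta_0$, all instances satisfying Assumptions 2–4, and all initial points.

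**Corollary 1.** Let $1\le r\le n-2$.

(i) A nondecreasing schedule with $N_k\to\infty$ is globally convergent if and only if

$$
\liminf_{k\to\infty}\frac{N_k}{\log k}<\infty.
$$

(ii) Let $N_k=1$ when $2^m\le k<2^m+m$ for some $m$, and $N_k=k+1$ otherwise. This schedule is globally convergent, with $\mathcal E_K=\mathcal O(\log^2K/K)$ for each fixed $\beta\le\beta_0$.

*Proof.* (i) Suppose $N_K\le c\log K$ for infinitely many $K$, and take $\theta=1/(2c)$. By monotonicity, the sum (10) is at least $(K-T)K^{-1/2}$ for each such $K$. It therefore diverges, and Theorem 1 applies.

Otherwise $N_k/\log k\to\infty$. Apply Theorem 2 with noise uniform on the unit tangent ball. Its constants $L=1$, $A=2$ and $a_0=p_0=1$ do not depend on $\beta$, and $\liminf\mathcal E_K>0$.

(ii) For fixed $T$, the sum in (11) is at least a constant times $\log^2K$ for large $K$. Hence $\mathbb E\tau<\infty$. Also $\sum_{k<K}N_k^{-1}=\mathcal O(\log^2K)$, so (4) gives the rate. $\square$

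Table 1 summarizes the consequences of (4), (11) and Theorem 2.

**Table 1.** Behavior from arbitrary initial points, for $r\le n-2$ under Assumptions 1–4.

| Sample size $N_k$ | Local region always reached for small $\beta$ | $\mathcal E_K$ |
|---|---|---|
| constant $b$ | yes | $\mathcal O(1/b+1/K)$ |
| $\lceil c\log(k+2)\rceil$ | yes | $\mathcal O(1/\log K)$ |
| $\lceil(k+1)^a\rceil$, $a>0$ | no | need not vanish |
| geometric growth | no | need not vanish |
| $k+1$ with resets | yes | $\mathcal O(\log^2K/K)$ |

**Remark 1.** Every growing schedule analyzed in [1] lies on the negative side of the threshold. This is consistent with the results of [1], which assume a local start and several consensus steps. With resets, $\mathcal E_K\le\epsilon$ is reached from any start in $\tilde{\mathcal O}(1/\epsilon)$ iterations and $\tilde{\mathcal O}(1/\epsilon^2)$ samples per agent, using one consensus step per iteration.

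**Remark 2.** Theorem 2 is a worst-case statement. Its costs depend on $\beta$, only their first two derivatives are bounded uniformly, and the basin may be very small. It rules out an almost global guarantee at $\alpha=1$ for every step-size rule based on the network, the Lipschitz constant and a gradient bound. It does not give one cost that fails for all small $\beta$. In Theorem 1, the dependence of $\beta_0$ and of the entrance time on the network is not made explicit.

## 5. Conclusion

For $r\le n-2$, almost global consensus on the Stiefel manifold does not carry over to gradient tracking, however small the gradient step. Nondegenerate sampling noise restores global convergence if it does not fade too quickly. For monotone schedules the boundary is logarithmic growth, and occasional resets recover the local rate up to logarithmic factors. It remains open whether exact tracking is almost globally convergent for small consensus weights, or for special costs such as those of principal component analysis.

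## Appendix A. Proof of Lemma 2

The normal component of $((I-W)\mathbf X)_i$ is $\frac12X_i\sum_jW_{ij}(X_i-X_j)^\top(X_i-X_j)$. Hence $\operatorname{grad}h=(I-W)\mathbf X+\mathcal O(\Delta^2)$. Using (2) and $\|\hat X-\bar X\|=\mathcal O(\Delta^2)$, we obtain

$$
\Delta_{k+1}\le(1-\alpha+\alpha\sigma_2)\Delta_k+C\Delta_k^2+\beta\|\mathbf Y_k\|.
$$

Choose $\Delta_*$ so that the first two terms are at most $(1-c)\Delta_k$ when $\Delta_k\le\Delta_*$. Since $\mathbf Y_k$ is bounded, this region is invariant for small $\beta$. We work in it from now on.

Let $\gamma_k=\|\operatorname{grad}f(\hat X_k)\|$ and $\mathbf U_k=\mathbf Z_k+\Pi g(\mathbf X_k)$. Write $\mathbb E_k$ for expectation given $\mathcal F_k$. Then

$$
Y_{i,k}=U_{i,k}+\overline{g(\mathbf X_k)}+\varepsilon_{i,k},\qquad \mathbf U_{k+1}=W\mathbf U_k+(W-I)\varepsilon_k+\Pi\big(g(\mathbf X_{k+1})-g(\mathbf X_k)\big).
$$

Expanding the retraction gives

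$$
\bar X_{k+1}-\bar X_k=-\beta P_{\hat X_k}\bar Y_k+\mathcal O(\Delta_k^2+\beta^2\|\mathbf Y_k\|^2),
$$

and $\mathbb E_k\bar Y_k=\operatorname{grad}f(\hat X_k)+\mathcal O(\Delta_k)$. Near $\mathcal M$, the function $\bar X\mapsto f(\hat X)$ has a Lipschitz gradient, equal to $\operatorname{grad}f$ on $\mathcal M$. With $y_k=\mathbb E_k\|\mathbf Y_k\|^2$, Young's inequality yields

$$
\begin{aligned}
\mathbb E_kf(\hat X_{k+1})&\le f(\hat X_k)-\tfrac\beta2\gamma_k^2+C(\Delta_k^2+\beta^2y_k),\\
\mathbb E_k\Delta_{k+1}^2&\le(1-c)\Delta_k^2+C\beta^2y_k,\\
\mathbb E_k\|\mathbf U_{k+1}\|^2&\le(1-c)\|\mathbf U_k\|^2+C(\Delta_k^2+\beta^2y_k+N_k^{-1}),\\
y_k&\le C(\|\mathbf U_k\|^2+\gamma_k^2+\Delta_k^2+N_k^{-1}).
\end{aligned}
$$

For a large constant $C_1$ and small $\beta$, the function $V_k=f(\hat X_k)+C_1\Delta_k^2+\beta\|\mathbf U_k\|^2$ therefore satisfies

$$
\mathbb E_kV_{k+1}\le V_k-\tfrac\beta4(\gamma_k^2+\Delta_k^2)+C\beta/N_k.
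$$

Multiply by the indicator of $\{\tau\le k\}$, take expectations and sum. The range of $V_k$ has bounded length, and each iteration before $\tau$ contributes at most a constant to $K\mathcal E_K$. This gives (4). $\square$

## Appendix B. Proof of Lemma 4

(i) In reduced form,

$$
D-W=\frac18\begin{pmatrix}6s&-3&-3&0\\-3&0&0&-3\\-3&0&0&-3\\0&-1&-1&-2s\end{pmatrix}.
$$

This matrix is $H$ on each transverse coordinate. Its kernel is spanned by $(0,1,-1,0)$ and $(1,s,s,-1)$, whose means are $0$ and $(s-1)/3$. Its other eigenvalues solve $16\mu^2-8s\mu-(3s^2+6)=0$.

Projecting onto the planar tangents gives (7). The planar kernel is spanned by $(x_i^\perp)_i$ and $(0,x_2^\perp,-x_3^\perp,0)$. Their means are $(s-1)x_1^\perp/3$ and $-\sin\vartheta\,x_1/3$, which are independent.

In both sectors, an eigenvector with a nonzero eigenvalue has a common coefficient $y$ at agents 2 and 3. If $y=0$, then $a_1=-a_4\ne0$, and the equations at agents 1 and 4 give $6s=-2s$. So $y\ne0$, and the same equations give $a_1,a_4\ne0$.

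(ii) Otherwise $J$ has a complex eigenvector with $\delta x=0$. Then $\delta z$ is an eigenvector of $W$ with each $\delta z_i$ parallel to $x_i$. The eigenvalues of the reduced $W$ are simple, and each eigenvector $v$ has $v_2=\pm v_3\ne0$. So $\delta z=v\otimes b$, with $b$ parallel to both $x_2$ and $x_3$. This forces $b=0$.

(iii) The space in question is $J^*$-invariant, and the eigenvalue $1$ of $J$ is semisimple. It suffices to find the complex eigenvectors of $J^*$ with $\iota=0$.

For such a vector, $\nu=(W-I)\zeta-\beta\lambda$ is normal, say $\nu_i=c_ix_i$. Equation (6) becomes

$$
(I-H)\lambda=\rho\lambda,\qquad (\rho-1)\zeta=\Pi\nu.
$$

If $\rho=1$, all $\nu_i$ are equal and hence zero. Then $\beta\lambda=(W-I)\zeta$ is an element of $\ker H$ with mean zero. By the computations in (i), these covectors form exactly $\mathcal N$.

If $\rho\ne1$, then $(W-\rho)\nu=(\rho-1)\beta\lambda$, so $\lambda$ is planar. At agents $i=2,3$, the tangent coefficients of the left-hand side are $\frac38(c_1-c_4)\langle x_1,x_i^\perp\rangle$, which are opposite. By (i), this forces $\lambda=0$. The argument of (ii) then gives $\nu=0$, and so $\zeta=0$.

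(iv) Let $m\le2$ be the graph distance from $i$ to $j$. A transverse gradient input $b$ at agent $i$ produces the state variation $(-\beta e_i\otimes b,(W-I)e_i\otimes b)$, where $e_i$ is the $i$th coordinate vector. Applying $J(Q)$ to it $m$ times gives

$$
\delta x_j=-(m+1)\beta(W^m)_{ji}\,b\ne0.
$$

Terms containing $Q$ have not yet reached $\delta x_j$. Taking adjoints proves the claim. $\square$

## Appendix C. Proof of Lemma 6

We regard the gradients in (3) as planar tangent inputs. We first seek an approximate solution

$$
x(\chi_k)+\omega x^1(\chi_k),\qquad z_k=-\omega\Pi\gamma(\chi_k),\qquad \mathbf F_k=\omega\gamma(\chi_k),
$$

with positions understood in angular coordinates. Its one-step defect is $\mathcal O(\omega^2)$ if

$$
x'=-Hx^1-\beta P\bar\gamma.
$$

The mean is injective on the two-dimensional planar kernel of $H$. So the solvability condition determines a smooth periodic $\bar\gamma$, and a smooth periodic $x^1$ then exists.

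Let $\theta_i(\chi)$ be the angle of $x_i(\chi)$. It is a circle diffeomorphism because $|\vartheta'|<1$. Write the components of $\gamma$ as $\gamma_ix_i^\perp$. We need the prescribed mean $\bar\gamma$ together with $\oint\gamma_i\,d\theta_i=0$ for each $i$.

The mean can be attained, since the tangents span the plane. It is unchanged by adding arbitrary smooth multiples of $(3,0,0,1)$ and $(-2s,1,1,0)$. These additions can adjust all four integrals. Otherwise some $c\ne0$ would satisfy

$$
3c_1+c_4=0,\qquad c_2(1+\vartheta')+c_3(1-\vartheta')=2sc_1\quad\text{for all }\chi.
$$

The two arcs on which $s$ is constant force $c_1=c_4=c_2+c_3=0$. A point with $\vartheta'\ne0$ then forces $c_2=c_3=0$, a contradiction.

Thus there are smooth functions $\phi_i$ on the circle with $\phi_i'(\theta_i(\chi))=\gamma_i(\chi)$. Extend them to $\mathbb R^n$ with compact support, so that their gradients along the circle are tangent to it.

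Next we remove the defect. By Lemma 4(iii), the frozen planar system is controllable at every $\chi$, since $\mathcal N$ is transverse. Divide the $p$ steps into blocks of lengths between $d$ and $2d$. The implicit function theorem, applied uniformly in $\chi$, gives input corrections of size $\mathcal O(\omega^2)$ that join the approximate states at the two ends of each block exactly. The result is an exact periodic trajectory within $\mathcal O(\omega^2)$ of the approximate one.

Modulo $2\pi$, the phases $\chi_k$ are spaced $\omega/q$ apart. So the positions of each agent are at least $c\omega$ apart. At these positions, the required inputs differ from $\omega\operatorname{grad}\phi_i$ by $\mathcal O(\omega^2)$. Correct each difference by a linear function times a cutoff of radius $c\omega/2$. The corrections have disjoint supports, $C^2$ norm $\mathcal O(\omega)$ and $C^3$ norm $\mathcal O(1)$. Adding them to $\omega\phi_i$ gives the required costs. $\square$
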